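# How Many Factors Can Matter? Adaptation across Multiway Domains from Logarithmically Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiway domain adaptation, a domain is a combination of $M$ factors with $d$ levels each, and every coordinate of the linear head is a bounded tensor of rank $K$. Existing guarantees ask for a number of source domains at least linear in $M$. We show that boundedness severely limits how many factors such a model can use. Up to mean squared error $\varepsilon$, every bounded real tensor of rank $K$ is a function of $\tilde O(dK^2/\varepsilon)$ factors and $2K$ signs, whatever $M$ is. This count is optimal in $d$, $K$ and $\varepsilon$ up to logarithms. When no factor flips a sign, the number of source domains needed for zero-shot prediction therefore grows like $\log M$, and we prove a nearly matching lower bound. The main tool is a new Bernstein inequality for exponential sums in many variables.

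## 1 Introduction

A sensor's readings change with weather, soil, distance and many other recorded conditions. An augmentation pipeline may compose hundreds of operations. In both cases data can be collected for only a few combinations, and we want a predictor for the rest.

Feng, Han and Du (2021) model this with a shared representation $\phi^*$ and heads $w_t^*\in\mathbb R^p$ indexed by $t\in[d]^M$. Each coordinate of $t\mapsto w^*_t$ has CP rank at most $K$. With $T$ random source domains, their bound charges $\tilde O(p\sqrt{KdM^2/T})$ for generalizing to unseen domains. Since a coordinate has about $KdM$ parameters, a cost linear in $M$ looks unavoidable.

Their model also assumes that $\|w_t^*\|$ is bounded on *every* domain, while the risk is an *average* over domains. This pairing has consequences. If a bounded head is additive in the factors, the sizes of the effects are summable, so only a few are visible on average. For rank $K$ it is unclear what survives of this argument, because the factors interact and the $K$ terms can be enormous and nearly cancel. We ask:

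<p align="center"><b>How many of the M factors can a bounded rank-K head really depend on?</b></p>

### 1.1 Our Contributions

- **Structure.** The answer is $\tilde\Theta(dK^2/\varepsilon)$ at squared error $\varepsilon$. All other factors act only through $2K$ products of signs (Theorems 4.4 and 5.1). We assume no incoherence, no conditioning and no bound on individual terms.
- **Adaptation.** If the loadings are nonnegative and the terms are combined with arbitrary signs, the excess squared loss is
$$\tilde O\Big(pK\sqrt{\tfrac{d(\log M+Kd)}{T}}\Big)+O\Big(\tfrac{\log|\Phi|}{nT}\Big),$$
with $n$ examples per source and representation class $\Phi$ (Theorem 4.5). For $p=1$, fixed accuracy and large $M$, about $dK^2\log M$ sources are necessary and sufficient. With sign flips, $\Omega(M)$ are necessary.
- **An inequality.** In the span of $K$ real exponentials on $[-1,1]^M$, maximize each partial derivative at the origin *separately* over functions bounded by one. The $M$ maxima sum to $O(K\log^3K)$ (Theorem 4.1).

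## 2 Related Work

The bound of Feng et al. (2021) rests on pseudo-dimension. Khavari and Rabusseau (2021) bound this by $O(KdM\log M)$, and Zhang and Kileel (2023) obtain covering numbers on the scale of the parameter count. These bounds are at least linear in $M$. A sharper pseudo-dimension bound cannot remove that dependence, since conjunctions are bounded nonnegative rank-one tensors and shatter $M$ points.

Approximation by a function of few variables, a *junta*, is classical for Boolean functions (Friedgut, 1998). The results closest to ours concern bounded polynomials of degree $k$ on the cube. They are close to juntas of size $2^{O(k)}$ (Dinur et al., 2007) and learnable from $O_k(\log M)$ examples (Eskenazis and Ivanisvili, 2022). The exponential dependence on $k$ is necessary (Eskenazis, Ivanisvili and Streck, 2023). Our reduction leads to approximate degree about $K$, so going through those results would cost exponentially in $K$. We know of no earlier junta theorem for CP rank that allows cancellation between terms.

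In one variable, Borwein and Erdélyi (1996) proved $|F'(0)|\le (2K-1)\max_{[-1,1]}|F|$ for sums of $K$ real exponentials. In several variables this controls the gradient of one function. We need one set of factors that works for the entire span, so the supremum must move inside the sum.

Several auxiliary ideas are borrowed. These are maximum-volume selection, log-determinant potentials for ridge leverage scores (Cohen, Musco and Pachocki, 2016), total sensitivity (Langberg and Schulman, 2010), Turán-type growth estimates, and Landau–Kolmogorov interpolation. Our passage from discrete to continuous bounds is in the spirit of Coppersmith and Rivlin (1992).

## 3 Preliminary and Overview

**Notation.** Throughout, $d,K\ge2$, the domain $t$ is uniform on $[d]^M$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. We write $\odot$ for the entrywise product. The maps $\exp$, $\log$, $|\cdot|$ and $\operatorname{sgn}$ act entrywise, with $\operatorname{sgn}0=1$. The letters $C,C',c_0,c_1$ denote positive absolute constants, and $C$ may change between lines. For $\varepsilon\in(0,1/2]$ put
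$$\ell=\log(dK/\varepsilon),\qquad L=\lceil\log_2K\rceil+1 .$$

### 3.1 Problem Setup

A tensor of rank at most $K$ is given by *loadings* $a_m(i)=(a_{k,m}(i))_{k\le K}$ and coefficients $c\in\mathbb R^K$:
$$f(t)=\sum_{k=1}^Kc_k\prod_{m=1}^Ma_{k,m}(t_m)=\langle c,a_{[M]}(t)\rangle,\qquad a_U(t)=\bigodot_{m\in U}a_m(t_m).\tag{1}$$
The signs contributed by a set $U$ of factors are $\sigma_U(t)=\bigodot_{m\in U}\operatorname{sgn}a_m(t_m)\in\{\pm1\}^K$.

Let $\mathcal F_K^+$ be the closure of the set of tensors (1) with nonnegative loadings and arbitrary $c$. We call these *sign-stable*. The additive heads in the experiments of Feng et al. lie in $\mathcal F_2^+$, since
$$\sum_m\alpha_m(t_m)=\lim_{\eta\to0}\eta^{-1}\Big(\prod_m(1+\eta\alpha_m(t_m))-1\Big).$$

The learner receives $T$ independent uniform domains and $n$ independent examples $(x,y)$ from each. The law of $x$ is the same in all domains, and $\mathbb E[y\mid x,t]=\langle w_t^*,\phi^*(x)\rangle$. The average excess squared loss is
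$$\mathcal E(w,\phi)=\mathbb E_{t,x}\big(\langle w_t,\phi(x)\rangle-\langle w^*_t,\phi^*(x)\rangle\big)^2 .$$

**Quoted results.** Besides textbook inequalities, we use two facts.

**Fact 1** (Bansal et al., 2018, Theorem 1.6 of the arXiv version, extending Banaszczyk's theorem). Let $S_1,\dots,S_r$ be subsets of the Euclidean unit ball, each with $0$ in its convex hull. Let $D$ be a convex body of standard Gaussian measure at least $1/2$. Then there are $v_j\in S_j$ with $\sum_jv_j\in CD$.

**Fact 2.** The tensors $[d]^s\to[-1,1]$ of rank at most $K$ have an $L^2$ net of radius $\eta\in(0,1)$ and log-cardinality at most $CKds\log(2s)\log(2/\eta)$. This combines the pseudo-dimension bound of Khavari and Rabusseau with the packing bound of Haussler (1995).

## 4 Theoretical Results

After taking logarithms of the loadings, a tensor becomes an exponential sum evaluated at a sum of independent vectors. We first bound the derivatives of an exponential sum that is bounded on a convex body. We then show that, once a few factors are set aside, a bound on the tensor's entries implies a bound on such a body. The structure theorem follows, and with it the adaptation guarantee.

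Only the adaptation guarantee uses the following assumption.

**Assumption 1.**
1. $\phi^*$ belongs to a known finite class $\Phi$, and $\|\phi(x)\|\le1$ for all $\phi\in\Phi$ and all $x$.
2. $|y|\le1$, and $\|w_t^*\|\le1$ for all $t$.
3. Every coordinate of $t\mapsto w_t^*$ belongs to $\mathcal F_K^+$.

### 4.1 A Bernstein Inequality for Many Directions

Let $B\subset\mathbb R^K$ be a symmetric convex body with norm $\|\cdot\|_B$. Fix a balanced binary tree with leaves $1,\dots,K$, and identify each node $I$ with its set of leaves. Define
$$\|\xi\|_I=\min\{\|\xi'\|_B:\ \xi'_k=\xi_k\text{ for }k\in I\},\qquad \rho(\xi)=\sum_I\|\xi\|_I .$$
The root term shows that $\rho(\xi)\ge\|\xi\|_B$.

**Theorem 4.1.**

(a) *If $F(z)=\sum_{k\le K}c_ke^{z_k}$ satisfies $|F|\le1$ on $B$, then $|\partial_\xi F(0)|\le175L^2\rho(\xi)$ for all $\xi$.*

(b) *If $B$ contains the sum of segments $\sum_j[-\xi_j,\xi_j]$, then $\sum_j\rho(\xi_j)\le KL$.*

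The weights $\rho(\xi_j)$ do not depend on $c$, and their total does not depend on the number of directions.

### 4.2 Tensors with Light Terms

The *deficit* of a loading vector that is not identically zero is
$$\delta_{k,m}=1-\mathbb E|a_{k,m}(t_m)|\big/\max_i|a_{k,m}(i)| .$$
Term $k$ is *light* if $\sum_m\delta_{k,m}<6K\ell$, and *heavy* otherwise. The next lemma will show that the magnitudes of light terms span functions of low approximate degree, however much they cancel.

**Lemma 4.2.** *Let $u_m:[d]\to\mathbb R^K$ have mean zero, with $\sum_m\mathbb Eu_{k,m}^2\le\Lambda$ for all $k$, where $\Lambda\ge K$. Put*
$$g=\Big\langle c,\bigodot_m(1+u_m(t_m))\Big\rangle=\sum_jg_j,\qquad g_j=\sum_{|A|=j}\Big\langle c,\bigodot_{m\in A}u_m(t_m)\Big\rangle .$$
*Then $\sum_jj\|g_j\|_2^2\le101\Lambda\|g\|_2^2$ and $\sum_j4^j\|g_j\|_2^2\le e^{36\Lambda}\|g\|_2^2$.*

**Proposition 4.3.** *Suppose all terms are light. There is a set $J\subseteq[M]$ with $|J|\le CdK^2(L^6/\varepsilon+\ell^4)$ such that, for every $c$,*
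$$\big\|f-\mathbb E[f\mid t_J,\sigma_{[M]}]\big\|_2^2\le5\varepsilon\|f\|_\infty^2 .$$

### 4.3 Main Theorems

A heavy term is usually far below its maximum. We cannot simply drop it, because it may be cancelling other terms. We instead remove it exactly, using differences of nearby evaluations of $f$. This gives the general statement.

**Theorem 4.4.** *For any real loadings and any $\varepsilon\in(0,1/2]$, there are a partition $[M]=U_1\cup U_2$ and a set $J\subseteq[M]$ with*
$$|J|\le CdK^2\Big(\frac{\log^6K}{\varepsilon}+\log^4\frac{dK}{\varepsilon}\Big)$$
*such that, for every $c\in\mathbb R^K$, the tensor (1) satisfies*
$$\big\|f-\mathbb E[f\mid t_J,\sigma_{U_1},\sigma_{U_2}]\big\|_2^2\le\varepsilon\|f\|_\infty^2 .$$
*In particular, every $f\in\mathcal F_K^+$ satisfies $\|f-\mathbb E[f\mid t_J]\|_2^2\le\varepsilon\|f\|_\infty^2$ for some $J$ of this size.*

Averaging out factors preserves the bounds on rank and entries. A sign-stable head can therefore be learned by searching over low-rank heads on small sets of factors.

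**Theorem 4.5.** *Under Assumption 1, joint least squares over $\Phi$ and a suitable finite set of heads satisfies, for every $n\ge1$,*
$$\mathbb E\,\mathcal E(\hat w,\hat\phi)\le C\log^{C}(dKT)\;pK\sqrt{\frac{d(\log M+Kd)}{T}}+\frac{C\log|\Phi|}{nT}.$$

This improves on parameter counting once $M$ exceeds a polynomial in $p$, $K$, $d$ and the inverse accuracy. It permits $M$ to be nearly exponential in $T$. The result is statistical, and we make no claim about running time.

## 5 Lower Bounds

The hard examples are Chebyshev polynomials of a single positive rank-one tensor. In (b) and (c), $p=1$ and the representation $\phi^*\equiv1$ is known.

**Theorem 5.1.** *There is $c_0>0$ such that the following hold for $\varepsilon\le c_0$.*

(a) *If $M\ge dK^2/\varepsilon$, some $f$ of rank at most $K$, with positive loadings and $|f|\le1$, has squared distance more than $\varepsilon$ from every function of at most $c_0dK^2/\varepsilon$ factors.*

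(b) *If $M\ge(dK^2/\varepsilon)^2$, any estimator with expected excess loss at most $\varepsilon$ on all instances satisfying Assumption 1 needs*
$$T\ge c_0\,\frac{dK^2\log M}{\varepsilon\,\min\{n\varepsilon,\log(K/\varepsilon)\}} .$$

(c) *If signed loadings are allowed, it needs $T\ge M/2-1$, even for rank one and arbitrarily large $n$.*

Part (a) matches Theorem 4.4. Now suppose also that $\log M\ge Kd$. For $n=1$, part (b) and Theorem 4.5 both give $T\approx dK^2\log M/\varepsilon^2$. For fixed $\varepsilon$ and any $n$, both give $T\approx dK^2\log M$. These agree up to factors polylogarithmic in $dKT$.

## 6 Conclusion

A bounded rank-$K$ head has about $KdM$ parameters. Apart from sign flips, however, it can use only $\tilde\Theta(dK^2/\varepsilon)$ factors at accuracy $\varepsilon$. For sign-stable heads, recording more factors thus costs only logarithmically many more source domains. It remains open whether the additive $Kd$ in Theorem 4.5 is needed, and whether the relevant factors can be found efficiently.

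## A Proofs in Section 4

### A.1 Proof of Theorem 4.1

**(a)** Assume $\xi\ne0$ and write $\rho=\rho(\xi)$. Let $\xi^I$ attain the minimum defining $\|\xi\|_I$, so that $\xi^{\rm root}=\xi$. We attach directions to the tree:

- each non-root node $I$ gets $\xi^{\mathrm{parent}(I)}-\xi^I$, which vanishes on $I$;
- each leaf $k$ also gets a *private* direction $\xi^{\{k\}}$.

List these as $\eta_j$. Then $\sum_j\|\eta_j\|_B\le4\rho$. Let $P_k$ index the directions along the path to $k$, including the private one. Then $|P_k|\le L$ and $\sum_{j\in P_k}\eta_j=\xi$.

Put $r=1/(16\rho)$, and let $\psi$ be the density of a sum of $L$ independent uniform variables on $[-r/L,r/L]$. Take independent variables $s_j$ with density $\psi$, except that the private variable of leaf $k$ has density proportional to $e^{-\xi_ks}\psi(s)$. Then $Y=\sum_js_j\eta_j\in B/4$.

Let $V$ be the span of $e^{z_1},\dots,e^{z_K}$. It is invariant under translation and differentiation. Let $\Pi_k$ be the orthogonal projection that averages the non-private variables of $P_k$ and projects onto $e^{\xi_ks}$ in the private one. These projections commute, and $\Pi_k$ fixes $e^{Y_k}$. Hence $\prod_k(\mathrm{Id}-\Pi_k)v(Y)=0$ for $v\in V$, and so
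$$\mathbb Ev(Y)^2\le\sum_k\mathbb E\big(\Pi_kv(Y)\big)^2 .$$

Set $Z_\pm=\int e^{\pm\xi_ks}\psi$. In the private variable, the inner product of a function $h$ with the normalized $e^{\xi_ks}$ equals $(Z_+Z_-)^{-1/2}\int h\psi$. Because $\xi_k$ is real, Cauchy–Schwarz gives $Z_+Z_-\ge1$. Therefore
$$\mathbb Ev(Y)^2\le\sum_k\ \sup\Big|\int v(Y)\prod_{j\in P_k}\psi(s_j)\,ds_j\Big|^2,\tag{2}$$
where the supremum is over the other variables.

Take $v=\partial_\xi^LF(z+\cdot)$ with $z\in\frac34B$. For every $k$ we have $v(Y)=(\sum_{j\in P_k}\partial_{s_j})^LF(z+Y)$. For $i\le L$, the $i$th distributional derivative of $\psi$ has total variation at most $(L/r)^i$. Integrating by parts in (2) gives
$$\big(\mathbb E\,\partial_\xi^LF(z+Y)^2\big)^{1/2}\le\sqrt K\,(L^2/r)^L .$$

The squares of an orthonormal basis of $V$ under the law of $Y$ sum to a function of mean at most $K$. So some $z_0$ in the support of $Y$ satisfies $v(z_0)^2\le K\,\mathbb Ev(Y)^2$ for all $v\in V$. Applying the last display at $z-z_0$ yields
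$$|\partial_\xi^LF(z)|\le K(L^2/r)^L\qquad(z\in B/2).$$

On $|s|\le s_0=r/(2eL)$, the function $F(s\xi)$ differs from its Taylor polynomial of degree $L-1$ by at most $K(L^2s_0/r)^L/L!\le K2^{-L}\le1$. That polynomial is thus bounded by $2$ there. Bernstein's inequality for polynomials gives $|\partial_\xi F(0)|\le2L/s_0=64eL^2\rho\le175L^2\rho$.

**(b)** Fix $I$. Let $X\subset\ell_1$ consist of the vectors $(\langle\lambda,\xi_j\rangle)_j$ with $\lambda$ supported on $I$. Since $\sup_B\langle\lambda,\cdot\rangle\ge\sum_j|\langle\lambda,\xi_j\rangle|$, duality gives
$$\|\xi_j\|_I\le\sup\{|x_j|:x\in X,\ \|x\|_1\le1\}.$$
Take an Auerbach basis $x^{(i)}$ of $X$. Its members have norm one, and every element of the unit ball has coefficients in $[-1,1]$. Thus $\|\xi_j\|_I\le\sum_i|x_j^{(i)}|$, and $\sum_j\|\xi_j\|_I\le\dim X\le|I|$. Finally, $\sum_I|I|\le KL$. ∎

### A.2 Proof of Lemma 4.2

Expand a product $v_1\odot\cdots\odot v_j$ from left to right, keeping a counter $k$ that starts at $1$. Write the current vector $v$ as $v^{(k)}\mathbf 1+(v-v^{(k)}\mathbf 1)$, where $v^{(k)}$ is its $k$th entry. Increase the counter whenever the second summand is chosen. After $K$ increases, every coordinate of the product is zero.

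Now expand the remaining differences. The product becomes a signed sum of at most $3^j$ expressions. Each is the entrywise product of $l<K$ of the vectors, times one prescribed entry of each other vector.

Define $G_j=\langle c,u_{m_1}(i_1)\odot\cdots\odot u_{m_j}(i_j)\rangle$ on tuples with distinct $m_1,\dots,m_j$, and set it to zero on other tuples. Use counting measure on factors and uniform measure on levels. Orthogonality gives $\|G_j\|^2=j!\|g_j\|_2^2$.

Each expression above contributes a function of squared norm at most $\Lambda^{j-l}\,l!\,\|g_l\|_2^2\le\Lambda^j\|g\|_2^2$, since $l!\le\Lambda^l$. Hence
$$\|g_j\|_2^2\le\frac{(9\Lambda)^j}{j!}\|g\|_2^2 .$$
Summing proves the second claim. For $j\ge100\Lambda$ the fraction is at most $4^{-j}$, which proves the first. ∎

### A.3 Proof of Proposition 4.3

Normalize so that $|f|\le1$, and put $\Lambda=24K\ell$. To *freeze* a factor is to put it in $J$, fix its level, and absorb its loading into $c$. All our choices depend only on the loadings, and all estimates hold for every $c$ with $|f|\le1$. It therefore suffices to treat the unfrozen factors. We may also multiply any $a_{k,m}$ by a nonzero constant.

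We may assume that the loadings are nonzero with algebraically independent absolute values. Indeed, perturb them without changing signs and pass to a subsequence along which $J$ is constant. The $K$ entries of $|a_S|$ are then linearly independent functions whenever $|S|\ge K$. This holds because their Gram determinant is a rational polynomial in the absolute loadings, and it is nonzero for the functions $k^{\#\{m\in S:\,t_m=1\}}$.

**Step 1: large loadings.** Freeze $m$ if $\min_i|a_{k,m}(i)|<\frac12\max_i|a_{k,m}(i)|$ for some $k$. This forces $\delta_{k,m}\ge1/(2d)$, so at most $12dK^2\ell$ factors are frozen. Rescale the others to have $\mathbb E|a_m|=\mathbf 1$, and put
$$u_m=|a_m|-\mathbf 1,\qquad b_m=\log|a_m|-\mathbb E\log|a_m| .$$
A variable $x\in[\frac12,1]$ with mean $1-\delta$ satisfies $\operatorname{Var}(x)/(\mathbb Ex)^2\le2\delta$ and $\mathbb E|\log x|\le2\delta$. Thus, for every $k$,
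$$\sum_m\mathbb Eu_{k,m}^2\le\Lambda,\qquad\sum_m\mathbb E|b_{k,m}|\le\Lambda.\tag{3}$$

**Step 2: signs.** Say that $m$ *separates* $k$ and $k'$ if $\operatorname{sgn}(a_{k,m}a_{k',m})$ is not constant. Terms that no unfrozen factor separates form equivalence *classes*.

Let $\Delta=\lceil80d\Lambda\rceil$. While two classes are separated by fewer than $\Delta$ unfrozen factors, freeze those factors. Classes merge each time, so at most $K\Delta$ factors are frozen. After multiplying loading vectors by $\pm1$, terms in one class have identical signs.

Next choose a set $S_0$ of unfrozen factors in $\Delta$ rounds. In each round, pick at most $K-1$ new factors that together separate every pair that some unpicked factor separates. This is possible because each useful pick refines a partition of $[K]$. Then $|S_0|\le K\Delta$, and any two classes are separated by at least $\Delta$ members of $S_0$.

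For a set $S\supseteq S_0$ of unfrozen factors, define
$$\|v\|_S^2=\sum_{\text{classes }\mathcal C}\Big\|\sum_{k\in\mathcal C}v_k|a_S|_k\Big\|_2^2 .$$
We claim that, for every sign vector $\sigma$ that is constant on classes,
$$\tfrac12\|v\|_S^2\le\|\langle\sigma\odot v,a_S\rangle\|_2^2\le\tfrac32\|v\|_S^2.\tag{4}$$

On one factor let $P=(\mathrm{Id}+\mathbb E)/2$, and let $\chi$ be a nonconstant sign function with $\chi(i)=-1$. For $h=Pg$,
$$\|g\|_2^2-\langle\chi h,h\rangle\ge3\operatorname{Var}h+\tfrac2dh(i)^2\ge\operatorname{Var}h+\tfrac1d(\mathbb Eh)^2\ge\tfrac1{2d}\|g\|_2^2 .$$
The middle step uses $\operatorname{Var}h\ge(h(i)-\mathbb Eh)^2/d$. The same holds for $-\chi$, so $\|P\chi P\|\le1-1/(2d)$.

By Lemma 4.2 and (3), each class sum $g$ in the definition of $\|v\|_S$ equals $P^{\otimes S}\tilde g$ with $\|\tilde g\|_2\le e^{18\Lambda}\|g\|_2$. Two different class sums, multiplied by their signs, therefore have correlation at most $e^{36\Lambda-\Delta/(2d)}\le1/(2K)$ in absolute value. This proves (4).

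**Step 3: a norm in which all other factors are bounded.** Let $N=\lceil808dK\Lambda\rceil$. If fewer than $N$ unfrozen factors lie outside $S_0$, put all factors in $J$ and stop. Otherwise choose $S\supseteq S_0$ with $|S\setminus S_0|=N$ to maximize $\det\Gamma_S$, where $\Gamma_S\succ0$ is the matrix of $\|\cdot\|_S^2$.

Let $|v|_F$ be the Hilbert–Schmidt norm of $x\mapsto v\odot x$ on $(\mathbb R^K,\|\cdot\|_S)$. This is a submultiplicative Euclidean norm. It dominates both the operator norm and $\max_k|v_k|$.

Take an unfrozen $m\notin S$ and put $S'=S\cup\{m\}$. Deleting a factor from $S'$ amounts to averaging over it. Lemma 4.2 therefore gives
$$\sum_{m'\in S'}(\Gamma_{S'}-\Gamma_{S'\setminus m'})\preceq101\Lambda\,\Gamma_{S'},$$
with positive semidefinite summands. Multiply by $\Gamma_{S'}^{-1}$ and take traces. Some $m'\in S'\setminus S_0$ contributes at most $1/(8d)$. Since $\det(\mathrm{Id}-X)\ge1-\operatorname{tr}X$ for $0\preceq X\preceq\mathrm{Id}$, maximality gives
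$$\det\Gamma_S\ge\det\Gamma_{S'\setminus m'}\ge\big(1-\tfrac1{8d}\big)\det\Gamma_{S'} .$$
On the other hand, $\|v\|_{S'}^2=\|v\|_S^2+\mathbb E\|u_m\odot v\|_S^2$ implies $\det\Gamma_{S'}\ge(1+\mathbb E|u_m|_F^2)\det\Gamma_S$. Thus $\mathbb E|u_m|_F^2\le1/(4d)$, and $|u_m(i)|_F\le1/2$ for all $i$. The power series of the logarithm now gives
$$|b_m(i)|_F\le2.\tag{5}$$
We put $S$ in $J$ but keep its levels random. Let $R$ be the set of remaining factors.

**Step 4: small leverage.** In Steps 4 and 5, inner products and transposes refer to $|\cdot|_F$. For a small constant $c_1$, set
$$\kappa=\frac{c_1}{\Lambda\ell^2},\qquad\tau=\frac\kappa K,\qquad\Sigma=\tau\,\mathrm{Id}+\sum_{m\in R}\mathbb Eb_mb_m^\top,\qquad\beta_{m,i}=\Sigma^{-1/2}b_m(i).$$
While some $m\in R$ and $i$ have $|\beta_{m,i}|_F^2>\kappa$, freeze $m$, remove it from $R$, and update $\Sigma$.

Each removal lowers $\log\det\Sigma$ by at least $\kappa/d$. With $\tau'=8d/\kappa$, it lowers $\log\det(\Sigma+\tau'\mathrm{Id})$ by at most $4/\tau'=\kappa/(2d)$, by (5). The difference of these two quantities stays in $[-K\log(1+\tau'/\tau),0]$. So at most $CdK^2\ell^4$ factors are frozen. At the end,
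$$|\beta_{m,i}|_F^2\le\kappa,\qquad\sum_{m,i}|\beta_{m,i}|_F^2\le dK .\tag{6}$$

Absorb the constants $\exp\mathbb E\log|a_m|$, $m\in R$, into $c$. Put $z(t)=\sum_{m\in R}b_m(t_m)$ and $H(z)=e^z\odot c$. Then
$$f(t)=\langle\sigma_R(t)\odot H(z(t)),a_S(t)\rangle,\qquad\|H(z(t))\|_S\le\sqrt2,\tag{7}$$
where the inequality follows from (4).

**Step 5: a convex body.** Define
$$Z=\sum_{m\in R}\sum_{i\le d}\big[-b_m(i)/d,\ b_m(i)/d\big],\qquad B=Z+\{v:|v|_F\le1\}.$$
By (3), every entry of every $v\in B$ is at most $2\Lambda$ in absolute value. The identity
$$\Sigma^{1/2}X=\tau\Sigma^{-1/2}X+\sum_{m,i}\langle\beta_{m,i},X\rangle\,b_m(i)/d$$
shows that $\|\Sigma^{1/2}X\|_B\le\max\{\sqrt\tau|X|_F,\ \max_{m,i}|\langle\beta_{m,i},X\rangle|\}$.

Let $q=\lceil\log_2(dK/(\kappa\varepsilon))\rceil$, so that $q\le C(\ell+\log(1/c_1))$. Suppose $X$ is random and each of its unit linear functionals has $L^q$ norm at most $A$. Bound the $q$th power of the inner maximum by a sum and use (6). This gives
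$$\big(\mathbb E\|\Sigma^{1/2}X\|_B^q\big)^{1/q}\le A\sqrt{\tau K}+A\sqrt\kappa\,(dK/\kappa)^{1/q}\le3A\sqrt\kappa.\tag{8}$$

We apply (8) twice. First take $X=\sum_{m\in R}\beta_{m,t_m}$. Its unit functionals are sums of independent centered variables bounded by $1$, with total variance at most $1$. So $A\le Cq$. For small $c_1$, Markov's inequality gives
$$\mathbb P\big(\|z(t)\|_B>1/16\big)\le2^{-q}\le\varepsilon.\tag{9}$$

Second, take $X$ standard Gaussian, for which $A\le\sqrt q$. The body $\{X:\|\Sigma^{1/2}X\|_B\le6\sqrt{\kappa q}\}$ then has Gaussian measure at least $1/2$.

Any $z\in Z/2$ has the form $\sum\theta_{m,i}b_m(i)/d$ with $|\theta_{m,i}|\le1/2$. Let $\bar\theta_m$ be the mean of $\theta_{m,i}$ over $i$. Since $\sum_ib_m(i)=0$, we can also write $z=\sum\pi_{m,i}b_m(i)$, where $\pi_{m,i}=(1+\theta_{m,i}-\bar\theta_m)/d$ is a probability vector for each $m$. Apply Fact 1 to the sets $\{\beta_{m,i}-\sum_j\pi_{m,j}\beta_{m,j}:i\le d\}$, which have radius at most $2\sqrt\kappa$. We obtain:
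$$\text{for every }z\in Z/2\text{ there is }t\text{ with }\|z(t)-z\|_B\le C\kappa\sqrt q.\tag{10}$$

**Step 6: $H$ is bounded on the body.** We prove that
$$A_0:=\max_{B/4}\|H\|_S\le5.\tag{11}$$

We need a growth estimate. If $u$ is a sum of $K$ exponentials with exponents $\lambda_k\in[-2\Lambda,2\Lambda]$, then
$$|u(\zeta)|\le e^{C\Lambda(1+|\zeta|)}\max_{[0,1]}|u|\qquad(\zeta\in\mathbb C).\tag{12}$$
To see this, interpolate $x\mapsto x^{8\Lambda\zeta}$ at the points $x_k=e^{\lambda_k/(8\Lambda)}$, which satisfy $|x_k-1|\le0.3$. Cauchy's formula on $|x-1|=1/2$ bounds all divided differences by $5^K2^{8\Lambda|\zeta|}$. By Newton's formula, the interpolant $\sum_{j<K}\alpha_jx^j$ has $\sum|\alpha_j|\le C^K2^{8\Lambda|\zeta|}$. Since $u(\zeta)=\sum_j\alpha_ju(j/(8\Lambda))$, (12) follows.

Assume $c\neq0$. Applying (12) along rays to linear functionals of $H$ gives $\|H(z)\|_S\le A_0e^{C\Lambda\|z\|_B}$ outside $B/2$. Hence, for a large enough $C'$, the function
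$$\|H(z)\|_S\exp\big(-C'\Lambda(\|z\|_B-\tfrac14)_+\big)$$
attains its global maximum at some $z^*\in B/2$. It follows that
$$\|H(z^*)\|_S\ge A_0,\qquad\|H(z^*+v)\|_S\le e^{C'\Lambda\|v\|_B}\|H(z^*)\|_S\quad\text{for all }v .$$

For $\|v\|_B=1$, put $u(s)=\langle H(z^*),H(z^*+sv)\rangle_S/\|H(z^*)\|_S^2$. Then $u(0)=1$, and $\log|u(s)|\le C'\Lambda|s|$ for real $s$. By (12), $\log|u|\le C\Lambda$ on the complex unit disc.

For $\zeta=re^{i\vartheta}$ in the upper half-disc, consider the harmonic function
$$\omega(\zeta)=\operatorname{Im}\big(\zeta-\zeta\log(-i\zeta)\big)=r\sin\vartheta\,\log(e/r)+r\cos\vartheta\,(\tfrac\pi2-\vartheta).$$
It is at least $|\zeta|$ on the diameter and at least $1$ on the arc. By subharmonicity, $\log|u|\le C\Lambda\omega\le C\Lambda r\log(e/r)$. The final bound also holds in the lower half-disc, by symmetry. Thus $|u|\le2$ on a disc of radius $r_0=1/(C\Lambda\log\Lambda)$. Schwarz's lemma gives $|u-1|\le1/2$ on the disc of radius $r_0/6$. Consequently,
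$$\|H(z^*+v)\|_S\ge\tfrac12\|H(z^*)\|_S\qquad\text{whenever }\|v\|_B\le r_0/6 .$$

Write $z^*=z_1+z_2$ with $z_1\in Z/2$ and $|z_2|_F\le1/2$. For small $c_1$, (10) provides $t$ such that $v=z(t)-z_1$ has $\|v\|_B\le r_0/6$. By (7),
$$A_0\le2\|H(z^*+v)\|_S=2\|e^{z_2}\odot H(z(t))\|_S\le2\sqrt{2e}<5 .$$

**Step 7: the remaining variance.** Let $\varphi$ equal $1$ on $[0,\frac1{16}]$, vanish beyond $\frac18$, and be linear in between. Put $\tilde H(z)=\varphi(\|z\|_B)H(z)$.

For $z\in B/8$, apply Theorem 4.1(a) with the body $B/8$ to linear functionals of $H(z+\cdot)$, using (11). Let $\rho$ be defined from $B$. Since $\rho\ge\|\cdot\|_B$ also controls the cutoff, we get
$$\|\tilde H(z+\xi)-\tilde H(z)\|_S\le W(\xi):=CL^2\rho(\xi)\qquad\text{for all }z,\xi.$$
Theorem 4.1(b) gives $\sum_{m\in R}\mathbb EW(b_m)\le Q:=CKL^3$.

Add to $J$ the set $J'=\{m\in R:\max_iW(b_m(i))>\varepsilon/Q\}$, which has at most $dQ^2/\varepsilon$ elements. Let $\bar H=\mathbb E[\tilde H(z(t))\mid t_{J'}]$. The Efron–Stein inequality, applied in orthonormal coordinates, gives
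$$\mathbb E\|\tilde H(z(t))-\bar H\|_S^2\le\sum_{m\in R\setminus J'}\mathbb EW(b_m)^2\le\varepsilon .$$

The function $\hat f=\langle\sigma_R\odot\bar H,a_S\rangle$ is determined by $t_J$ and $\sigma_{[M]}$. By (9), multiplying $f$ by $\varphi(\|z(t)\|_B)$ moves it by at most $\sqrt\varepsilon$ in $L^2$. By (4) and (7), the product is within $\sqrt{3\varepsilon/2}$ of $\hat f$. Hence $\|f-\hat f\|_2^2\le5\varepsilon$, and the conditional expectation does at least as well. Adding the counts from Steps 1–4 and 7 bounds $|J|$. ∎

### A.4 Proof of Theorem 4.4

Assume $|f|\le1$. If some $a_{k,m}$ is identically zero, replace it by ones and set $c_k=0$. Normalize so that $\max_i|a_{k,m}(i)|=1$.

Give each heavy term $k$ two players, who value factor $m$ at $\delta_{k,m}\le1$. The at most $2K$ players take turns picking their favorite remaining factor. Each pick is worth at least as much to its player as any factor taken later. So each player collects value at least $6K\ell/(2K)-1\ge2\ell$. Let $U_1$ be the union of the blocks collected by the first player of each heavy term, and let $U_2$ be its complement.

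Fix $t_{U_1}$. For a heavy $k$, let $D_k\subseteq U_1$ be its block, and let $t^k$ maximize the absolute value of term $k$ on that block. Put $\gamma_k=a_{D_k}(t)_k/a_{D_k}(t^k)_k$. Over a random $t_{U_1}$,
$$\mathbb E|\gamma_k|=\prod_{m\in D_k}(1-\delta_{k,m})\le e^{-2\ell}\le\varepsilon^2/K .$$
So $\sum_k|\gamma_k|\le\varepsilon$ with probability at least $1-\varepsilon$.

On this event, replace each vector $a_{D_k}(t)$ in (1) by $a_{D_k}(t)-\gamma_ka_{D_k}(t^k)$. This defines a function $f'$ of $t_{U_2}$ in which every heavy term has coefficient zero. Expanding the replacements expresses $f'$ through values of $f$, so
$$|f'-f|\le\prod_k(1+|\gamma_k|)-1\le2\varepsilon\qquad\text{for every }t_{U_2}.$$

Replace the loadings of the heavy terms on $U_2$ by their signs. This makes every term light on $U_2$ and changes neither $f'$ nor $\sigma_{U_2}$. Proposition 4.3 gives a set $J_2\subseteq U_2$ that is independent of the coefficients, and hence of $t_{U_1}$. Let $E_2$ be conditional expectation given $(t_{U_1},t_{J_2},\sigma_{U_2})$. Then
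$$\|f-E_2f\|_2^2\le(2\sqrt{5\varepsilon}+2\varepsilon)^2+\varepsilon\le C\varepsilon .$$

The second players' blocks give $J_1\subseteq U_1$ and $E_1$ in the same way. The projections $E_1$ and $E_2$ act on independent sets of variables, so they commute. Their product is conditional expectation given $(t_{J_1\cup J_2},\sigma_{U_1},\sigma_{U_2})$. Thus
$$\|f-E_1E_2f\|_2^2\le\|f-E_1f\|_2^2+\|f-E_2f\|_2^2\le C\varepsilon .$$
Rescaling $\varepsilon$ proves the first claim.

For nonnegative loadings the signs are constant. For a limit of such tensors, pass to a subsequence along which $J$ is constant. ∎

### A.5 Proof of Theorem 4.5

Put $\varepsilon=K\sqrt{d(\log M+Kd)/T}$. If $\varepsilon>1/2$, the zero head suffices. Otherwise let $s$ be the integer part of the bound on $|J|$ in Theorem 4.4, or $M$ if that is smaller.

Take the union of the $\sqrt\varepsilon$-nets of Fact 2 over all sets of $s$ factors. Form a set $\mathcal N$ of heads by choosing each of the $p$ coordinates from this union and projecting every resulting $w_t$ onto the unit ball. Then
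$$\log|\mathcal N|\le h:=ps\big(\log M+CKd\log(2s)\log(2/\varepsilon)\big).$$
Projection does not increase the distance to $w_t^*$. By Theorem 4.4, some $w^\circ\in\mathcal N$ therefore satisfies $\mathcal E(w^\circ,\phi^*)\le\mathbb E\|w^\circ_t-w_t^*\|^2\le4p\varepsilon$.

Let $(\hat w,\hat\phi)$ minimize the empirical squared loss over $\mathcal N\times\Phi$. Let $\mathcal E_T$ be $\mathcal E$ with the average over $t$ taken over the sources. Given the sources, the excess losses $X$ of a fixed hypothesis on the $nT$ examples are independent, with $|X|\le4$ and $\mathbb EX^2\le16\,\mathbb EX$. Bernstein's concentration inequality and a union bound give
$$\mathbb E\,\mathcal E_T(\hat w,\hat\phi)\le3\,\mathcal E(w^\circ,\phi^*)+C\,\frac{h+\log|\Phi|}{nT}.$$

To pass to all domains, consider the functions $t\mapsto(\langle w_t,v\rangle-\langle w_t^*,v'\rangle)^2\in[0,4]$. Here $w\in\mathcal N$, and $v,v'$ range over a $1/T$-net of the unit ball. With probability at least $1-\delta$, each has mean at most twice its average over the sources, plus
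$$C\big(h+p\log(3T)+\log(1/\delta)\big)/T .$$
By Lipschitz continuity the same holds for all $v,v'$ in the ball. Substitute $v=\hat\phi(x)$ and $v'=\phi^*(x)$, and integrate over $x$ and over $\delta$. This gives
$$\mathbb E\,\mathcal E(\hat w,\hat\phi)\le C\Big(p\varepsilon+\frac{h+p\log(3T)}T+\frac{\log|\Phi|}{nT}\Big).$$
Since $s\le CdK^2\log^C(dKT)/\varepsilon$, the middle term is at most $Cp\varepsilon\log^C(dKT)$. ∎

## B Proof of Theorem 5.1

Let $r\ge K/3$ be the largest odd integer less than $K$, and let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Put
$$\nu=\lfloor r^2/(256\varepsilon)\rfloor,\qquad s=d\nu,\qquad\alpha=r^2/\nu\in[256\varepsilon,512\varepsilon].$$
For $S\subseteq[M]$ with $|S|=s$, define
$$N_S(t)=\#\{m\in S:t_m=1\},\qquad f_S=h(N_S),\qquad h(x)=\mathsf T_r(2^{1-x/\nu}-1).$$
Then $|f_S|\le1$. Moreover, $f_S$ is a linear combination of the positive rank-one tensors $2^{-jN_S/\nu}$ for $0\le j\le r$.

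We have $h(\nu)=0$ and $|h'(\nu)|=r\log2/\nu$. For all $x\ge0$,
$$|h(x)-h'(\nu)(x-\nu)|\le Cr^2(x-\nu)^2/\nu^2 .$$
If $|x-\nu|\le\nu/2$, this follows from $|\mathsf T_r'|\le Cr$ and $|\mathsf T_r''|\le Cr^2$ on $[-\frac12,\frac12]$. Otherwise it follows from $|h|\le1$.

The variable $N_S$ is binomial with mean $\nu$, and $\mathbb E(N_S-\nu)^4\le4\nu^2$. So $g_S=h'(\nu)(N_S-\nu)$ satisfies
$$\|f_S-g_S\|_2\le C\alpha,\qquad\|g_S\|_2^2=(\log2)^2(1-1/d)\,\alpha\in[0.24\alpha,\ \alpha/2].$$
The function $g_S$ is a sum of $s$ centered one-factor functions of equal norm. For small $c_0$, it follows that $f_S$ is at distance at least $\sqrt\alpha/4$ from

- every function of at most $s/2$ factors, and
- every $f_{S'}$ with $|S\cap S'|\le s/2$.

**(a)** This is the first of these two statements, since $\alpha/16>\varepsilon$.

**(b)** A random $s$-set meets a given one in more than $s/2$ points with probability at most $2^s(s/M)^{s/2}\le M^{-s/4}$. Greedy selection thus gives at least $M^{s/4}$ sets with pairwise intersections at most $s/2$.

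Draw $S$ uniformly from this family, and let the labels $y\in\{\pm1\}$ have mean $f_S(t)$. An estimator with expected excess loss at most $\varepsilon$ identifies $S$ by nearest neighbor with error probability at most $64\varepsilon/\alpha\le1/4$. By Fano's inequality, the data carry information $\Omega(s\log M)$ about $S$.

We bound the information from one source in two ways. Comparing its labels with uniform signs gives at most $n\|f_S\|_2^2\le Cn\varepsilon$. Its labels also depend on $S$ only through $N_S(t)$, a nonnegative integer of mean $\nu$. The entropy of that integer is at most $\log(e(\nu+1))\le C\log(K/\varepsilon)$. The sources are independent given $S$, so the total information is at most $CT\min\{n\varepsilon,\log(K/\varepsilon)\}$. This proves (b).

**(c)** Choose $\chi:[d]\to\{\pm1\}$ with $|\mathbb E\chi|\le1/3$. The $2^M$ rank-one tensors $\prod_{m\in S}\chi(t_m)$ have pairwise squared distance at least $4/3$. Use their values as labels. Each source then reveals at most one bit, while an estimator with loss at most $\varepsilon$ identifies $S$ with error probability at most $3\varepsilon\le1/2$. Fano's inequality gives $T\ge M/2-1$. ∎
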